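\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Witnesses beyond the integers:\\ computable PAC learning and the cost of a proper superclass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delle Rose, Kozachinskiy, Rojas and Steifer (COLT 2023) proved that three properties of a hypothesis class over $\N$ are equivalent: it has finite effective VC dimension, it has a computable learner, and it lies in a class that has a computable proper learner. We extend this theorem to every computable probability space, including the Euclidean cubes. First, the effective VC dimension $k$ still characterizes computable learnability. Second, every learnable class lies in a class that is computably and properly learned from $O((k+\alpha(\rho)+\log(1/\delta))/\varepsilon^2)$ examples. Here $\rho$ bounds the density of the data, and $\alpha$ is any prescribed computable nondecreasing unbounded function. Third, this is optimal. The term $\alpha(\rho)$ can be dropped on atomic spaces, but such a term is necessary on $[0,1]$, where the conjecture of Agarwal et al.\ (COLT 2021) is therefore false. We also determine the leading order of the optimal computable sample complexity, class by class.
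\end{abstract}

\section{Introduction}

Finite VC dimension guarantees that a hypothesis class can be learned from random examples. It does not guarantee that a program can do the learning. Computable PAC (CPAC) learning, introduced by \citet{A20}, asks for a learner that runs on a Turing machine. \citet{S22} showed that some classes of finite VC dimension have no such learner.

The classes that have one were characterized by \citet{DKRS}. They are the classes of finite \emph{effective} VC dimension: for some $k$, an algorithm can name a missing labeling of any $k+1$ points. The same authors showed that each of these classes can be enlarged to one with a computable \emph{proper} learner, as conjectured by \citet{A21}.

Their domain is $\N$, and the proof depends on this. The learner inspects every point below the largest one in the sample, and the larger class consists of hypotheses cut off at some integer. Neither step is available when examples are real vectors, which a machine reads only to finite precision. This paper determines what becomes of the theorem there.

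\paragraph{Main results.}
We fix a computable reference measure on the domain. Machines must halt almost everywhere, and the data may follow any distribution that has a density. Over $\N$ this is exactly the model of \citet{DKRS}. Over a Euclidean cube it covers, for example, agnostic learning of halfspaces.

On every such domain we prove that CPAC learnability is equivalent to finite effective VC dimension. We then build a superclass with a computable proper learner. Against the original class, this learner has the classical sample complexity for every density. Against the superclass it pays an extra term, which can be made to grow with the density bound as slowly as any unbounded nondecreasing computable function. The term disappears on atomic domains. It also disappears for measures of full support when machines halt on all tuples of distinct points. In general it is necessary, as we show with a class on $[0,1]$ of effective VC dimension at most $2$.

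Two further results sharpen the theorem over $\N$ itself. Every class of effective VC dimension $k\ge1$ has optimal computable sample complexity $\Theta((k+\log(1/\delta))/\varepsilon^2)$. Also, the VC dimension $k+1$ of the known superclass cannot be lowered to $k$ when $k\ge2$.

\paragraph{Organization of the paper.}
Section~\ref{sec:prel} fixes the setting and lists the classical facts we use. Section~\ref{sec:cpac} defines the computable notions, reviews earlier work and states the results. The remaining sections contain the proofs.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
Let $X=\{0,1\}^\N$. For a finite binary string $u$, the \emph{cylinder} $[u]$ is the set of sequences that begin with $u$. Throughout, $\mu$ is a computable probability measure on $X$, meaning that $\mu[u]$ can be computed from $u$ to any precision. ``Almost everywhere'' (a.e.) refers to $\mu$ and its powers. A string $u$ is \emph{positive} if $\mu[u]>0$. The positive strings can be computably enumerated. A function on $X$ is \emph{clopen} if it depends on finitely many bits, so that a finite table describes it.

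Two examples should be kept in mind. The domain $\N$ is obtained by giving mass $2^{-n-1}$ to $1^n0^\infty$. A Euclidean unit cube is obtained from the uniform measure by interleaving binary digits. More generally, every computable probability space is isomorphic to some $(X,\mu)$ through maps that are computable a.e.\ \citep{HR09}.

An \emph{order} is a computable, nondecreasing, unbounded function from the positive integers to $\N$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Always $0<\varepsilon,\delta\le1/2$.

\subsection{Classical PAC learning}
A \emph{hypothesis} is a Borel function $X\to\{0,1\}$, and a \emph{class} is a nonempty set of hypotheses. Membership in a class is understood up to equality a.e. A distribution $D$ on $X\times\{0,1\}$ is \emph{admissible} if its marginal $D_X$ is absolutely continuous with respect to $\mu$. For an integer $\rho\ge1$, it is \emph{$\rho$-smooth} if $D_X\le\rho\mu$. We write $L_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$, and $L_S(h)$ for the error on a sample $S$. A \emph{learner} is a Borel map $(S,x)\mapsto A(S)(x)\in\{0,1\}$.

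\begin{definition}
The \textbf{sample complexity} of $A$ for $\cH$ at $(\varepsilon,\delta)$ is the least $m_0$ such that
\[
\Pr_{S\sim D^m}\Big[L_D(A(S))\le\inf_{h\in\cH}L_D(h)+\varepsilon\Big]\ge1-\delta
\]
for all $m\ge m_0$ and all admissible $D$. If it is always finite, $A$ \textbf{learns} $\cH$. Restricting to $\rho$-smooth $D$ defines the \textbf{$\rho$-smooth sample complexity}. The learner is \textbf{proper} for $\cH$ if $A(S)\in\cH$ for every finite sequence of labels and a.e.\ choice of the sample points.
\end{definition}

For a countable class $\cG$ and $S\sim D^n$, put $\Delta(\cG)=\sup_{g\in\cG}|L_S(g)-L_D(g)|$. A \emph{$\tau$-net} of $\cG$ on $S$ is a subset such that each $g\in\cG$ differs from one of its members on at most $\tau n$ sample points. We use the following standard facts.

\begin{enumerate}
\item[(F1)] A class of VC dimension at most $d$ induces at most $\Phi_d(t)=\sum_{i\le d}\binom ti$ labelings of $t$ points, and $\Phi_d(t)\le(\mathrm{e}t/d)^d$ for $t\ge d\ge1$. On every sample it has a $\tau$-net of size at most $(C/\tau)^{d+1}$ \citep{H95}.
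\item[(F2)] Suppose that almost surely $\cG$ has $\tau$-nets on $S$ of size at most $N(C/\tau)^q$ for all $\tau\in[\tau_0,1]$, where $q\ge1$ and $N\ge1$ may depend on $S$. Symmetrization and chaining give
\[
\E\Delta(\cG)\le C\tau_0+C\,\E\sqrt{(q+\ln N)/n}.
\]
In particular, $\E\Delta(\cG)\le C\sqrt{(d+1)/n}$ in VC dimension $d$. By the bounded differences inequality, $\Delta(\cG)$ exceeds its mean by more than $\sqrt{\ln(1/\delta)/n}$ with probability at most $\delta$. The same holds for an average of such suprema. See \citet{DL01}.
\item[(F3)] Let $d\ge1$, $\varepsilon,\delta\le c$ and $m<c(d+\ln(1/\delta))/\varepsilon^2$. For every learner on $d$ points that uses $m$ examples, there is a distribution under which, with probability greater than $\delta$, its error exceeds that of the best labeling by more than $\varepsilon$ \citep[Theorem~5.2]{AB99}. The proof averages over a fixed family of distributions, so it covers randomized learners.
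\end{enumerate}

\section{Computable PAC learning: earlier work and new results}\label{sec:cpac}

A machine receives each point of $X$ on a separate input tape. We call a function of points and of finite data \emph{computable} if one machine, for every value of the finite data, halts with the right answer on a.e.\ tuple of points. A class is \emph{CPAC learnable} if a computable learner learns it. It is \emph{properly} CPAC learnable if that learner can be taken proper.

\begin{definition}
A \textbf{$k$-witness} for $\cH$ is a function $w\colon X^{k+1}\to\{0,1\}^{k+1}$ such that every $h\in\cH$ satisfies
\[
(h(x_0),\dots,h(x_k))\ne w(x_0,\dots,x_k)\quad\text{for a.e.\ }(x_0,\dots,x_k).
\]
The \textbf{effective VC dimension} of $\cH$ is the least $k$ for which there is a computable $k$-witness, or $\infty$ if there is none.
\end{definition}

\begin{remark}
Over $\N$, every distribution is admissible and ``a.e.'' means ``everywhere''. A tuple with a repeated point can be recognized and given a contradictory labeling. So these notions reduce to the usual ones. For halfspaces in $[0,1]^q$, the Radon partition of $q+2$ points is a computable witness. It depends on the signs of finitely many determinants, which are nonzero a.e.
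\end{remark}

Our starting point is the following theorem. The implication (b)$\Rightarrow$(a) is due to \citet{S22}.

\begin{theorem}[\citealp{DKRS}]\label{thm:old}
For a class $\cH$ over $\N$, the following are equivalent:
\begin{itemize}
\item[(a)] $\cH$ has finite effective VC dimension $k$;
\item[(b)] $\cH$ is CPAC learnable;
\item[(c)] some $\widehat\cH\supseteq\cH$ has a computable proper learner with computably bounded sample complexity.
\end{itemize}
The class $\widehat\cH$ constructed in the proof has VC dimension at most $k+1$ and a computable empirical risk minimizer.
\end{theorem}

\citet{GLU25} extended this result to finitely many labels. \citet{KK25} related it to enumerable classes. They also showed that the effective dimension can exceed the ordinary one by any amount, and that the two agree when empirical risk minimization is computable. \citet{DKS24} studied an effective Littlestone dimension. All these papers work over countable domains. On computable metric spaces, \citet{AADFT} gave sufficient conditions for computing empirical risk minimizers, in a model without a reference measure. We know of no earlier answer to the following question:
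\begin{center}
\emph{does Theorem~\ref{thm:old} hold for continuous features, and at what cost in examples?}
\end{center}

\subsection{Statements of the results}

The main theorem holds for every computable $\mu$.

\begin{theorem}\label{thm:main}
For every class $\cH$, the following are equivalent:
\begin{itemize}
\item[(a)] $\cH$ has finite effective VC dimension;
\item[(b)] $\cH$ is CPAC learnable;
\item[(c)] for some $k$ and every order $\alpha$, there are a class $\widehat\cH\supseteq\cH$ and a computable learner, proper for $\widehat\cH$, whose sample complexity for $\cH$ is at most
\begin{equation}\label{eq:small}
C\,\frac{k+\ln(1/\delta)}{\varepsilon^2},
\end{equation}
and whose $\rho$-smooth sample complexity for $\widehat\cH$ is, for every $\rho$, at most
\begin{equation}\label{eq:big}
C\,\frac{k+\alpha(\rho)+\ln(1/\delta)}{\varepsilon^2}.
\end{equation}
\end{itemize}
In (c), $k$ can be taken to be the effective VC dimension. The learner is not told $\rho$, $\varepsilon$ or $\delta$, and it prints the table of a clopen hypothesis.
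\end{theorem}
\begin{proof} Section~\ref{sec:main}. \end{proof}

In two situations the dependence on $\rho$ vanishes. Call a machine \emph{regular} if, besides halting a.e., it halts whenever its input points are pairwise distinct. The alternating labeling gives a regular witness for unions of a bounded number of lexicographic intervals.

\begin{theorem}\label{thm:exact}
Suppose that either
\begin{itemize}
\item[(i)] $\mu$ is purely atomic, or
\item[(ii)] all strings are positive, and witnesses and learners are required to be regular.
\end{itemize}
Then $\cH$ has finite effective VC dimension $k$ if and only if it is CPAC learnable, if and only if it lies in a properly CPAC learnable class $\widehat\cH$. The proper learner can be taken to have sample complexity at most \eqref{eq:small} for $\widehat\cH$.
\end{theorem}
\begin{proof} Section~\ref{sec:exact}. \end{proof}

In general it does not vanish. By Theorem~\ref{thm:main} every order suffices, and by the next result some order is necessary.

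\begin{theorem}\label{thm:lower}
Let $\mu$ be uniform. There is a computably enumerable class $\cH$ of clopen hypotheses with pairwise disjoint supports, of effective VC dimension at most $2$, with the following property. For every $\cG\supseteq\cH$ and every computable learner proper for $\cG$, there is an order $\beta$ such that the $\rho$-smooth sample complexity of this learner for $\cG$ at $(1/10,1/10)$ is at least $\beta(\rho)$ for all $\rho$.

In particular, $\cH$ is CPAC learnable but lies in no properly CPAC learnable class.
\end{theorem}
\begin{proof} Section~\ref{sec:lower}. \end{proof}

Since the supports are disjoint, this class has VC and Littlestone dimension at most $1$. The obstruction comes from computability alone.

We next ask how many examples a given class needs. Its \emph{cylinder dimension} is the least $d$ for which an algorithm, given positive strings $u_0,\dots,u_d$, outputs $b\in\{0,1\}^{d+1}$ such that no $h\in\cH$ equals $b_i$ a.e.\ on $[u_i]$ for all $i$. It is at most the effective VC dimension, by Lemma~\ref{lem:rep} below. Over $\N$ the two are equal, because cylinders isolate points.

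\begin{theorem}\label{thm:rate}
Let $\cH$ have finite effective VC dimension $k$ and cylinder dimension $d\ge1$. For $\varepsilon,\delta\le c$, every computable learner has sample complexity at least $c(d+\ln(1/\delta))/\varepsilon^2$ for $\cH$. Some computable learner has sample complexity at most
\[
C\left(\frac{d+\ln(1/\delta)}{\varepsilon^2}+\frac k\varepsilon\right).
\]
The bounds match up to an absolute factor when $\varepsilon\le d/k$. Over $\N$ they are both $\Theta((k+\ln(1/\delta))/\varepsilon^2)$.
\end{theorem}
\begin{proof} Section~\ref{sec:rate}. \end{proof}

Finally, the dimension bound in Theorem~\ref{thm:old} is sharp.

\begin{proposition}\label{prop:dim}
For every $k\ge2$ there is a decidable class of finitely supported hypotheses over $\N$, of effective VC dimension $k$, all of whose properly CPAC learnable superclasses have VC dimension at least $k+1$.
\end{proposition}
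\begin{proof} Section~\ref{sec:dim}. \end{proof}

We do not classify the measures with both atomic and continuous parts for which $\alpha$ can be dropped. Nor do we claim that the term $k/\varepsilon$ in Theorem~\ref{thm:rate} is optimal.

Several ideas are borrowed. Extracting a witness from a no-free-lunch argument is due to \citet{S22}, following \citet{A20}. Listing the finite labelings that avoid a witness is the idea of \citet{DKRS}, and Theorem~\ref{thm:exact}(i) is a reduction to their theorem. Our diagonalizations give each machine its own block, as theirs and Sterkenburg's do. That members of a VC class are constant on most cells of a suitable partition is known, without effectivity, from \citet{AN12}. Smoothness is used in the sense of \citet{HRS20}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The implication (c)$\Rightarrow$(b) is immediate from \eqref{eq:small}.

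\subsection{From a learner to a witness}

Let $A$ be a computable learner for $\cH$, and let $m$ be its sample complexity at $(1/10,1/10)$. On $m$ examples from an admissible distribution labeled by some $h\in\cH$, its expected error is at most $1/5$.

Put $N=(m+1)^2$. Given $x_1,\dots,x_N$, compute
\[
A\big((x_{i_1},y_{i_1}),\dots,(x_{i_m},y_{i_m})\big)(x_i)
\]
for all $y\in\{0,1\}^N$ and all sequences $(i_1,\dots,i_m,i)$ of \emph{distinct} indices. For a.e.\ input all these computations halt. The prediction does not depend on $y_i$, so on average over $y$ it differs from $y_i$ for half of the sequences. Let $w(x_1,\dots,x_N)$ be the first $y$ for which it differs for at least half of them.

Suppose that some $h\in\cH$ agrees with $w$ on a set of positive measure. There are countably many halting computations of $w$. Hence one of them reads only within strings $u_1,\dots,u_N$ and outputs a labeling $y$ such that all the sets $Y_i=[u_i]\cap h^{-1}(y_i)$ have positive measure. Let $D$ choose $i$ uniformly, draw $x$ from $\mu$ conditioned on $Y_i$, and label it $y_i$. This distribution is admissible and is labeled by $h$.

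In $m+1$ draws the indices are distinct with probability at least $1-\binom{m+1}2/N\ge1/2$. Conditioned on this, $A$ trained on the first $m$ draws errs on the last with probability at least $1/2$. Its expected error is therefore at least $1/4$, a contradiction. So $w$ is a computable $(N-1)$-witness, and (b)$\Rightarrow$(a) holds. If $A$ is regular, so is $w$.

\subsection{From a witness to finite classes}

For (a)$\Rightarrow$(c), fix a machine that computes a $k$-witness $w$. A \emph{rule} is a sequence $((u_0,b_0),\dots,(u_k,b_k))$ with all $u_i$ positive, such that the machine outputs $b$ on inputs beginning with $u_0,\dots,u_k$ without reading further. Its \emph{box} is $[u_0]\times\dots\times[u_k]$ and its \emph{pattern} is $b$. The rules can be computably enumerated. Their boxes cover a.e.\ tuple, because all prefixes of a.e.\ point are positive.

A hypothesis $f$ \emph{obeys} this rule if, for some $i$, it equals $1-b_i$ a.e.\ on $[u_i]$. It \emph{strictly obeys} the rule if this holds everywhere on $[u_i]$. Every $h\in\cH$ obeys every rule. Otherwise $\prod_i([u_i]\cap h^{-1}(b_i))$ would have positive measure.

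\begin{lemma}\label{lem:rep}
Given positive strings $u_1,\dots,u_N$, possibly with repetitions, one can compute positive extensions $v_1,\dots,v_N$ and, for each $i_0<\dots<i_k$, a rule whose box contains $[v_{i_0}]\times\dots\times[v_{i_k}]$.
\end{lemma}
\begin{proof}
Draw $x_i$ from $\mu$ conditioned on $[u_i]$, independently. Almost surely all their prefixes are positive and each $(x_{i_0},\dots,x_{i_k})$ lies in the box of a rule. Long enough prefixes can then serve as the $v_i$. The required properties are semidecidable, so a search finds suitable strings and rules.
\end{proof}

For $N=k+1$, no $h\in\cH$ can follow the pattern of the resulting rule a.e.\ on the given cylinders. Thus the cylinder dimension is at most $k$.

For a finite set $R$ of rules we use the following notation.
\begin{itemize}
\item $B(R)$ is the union of their boxes.
\item $W(R)$ consists of the empty string and the strings occurring in $R$.
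\item $\pi_R(x)$ is the longest prefix of $x$ that lies in $W(R)$.
\item $I_R(f)$ is the complement of the union of those $[u]$, $u\in W(R)$, on which $f$ is a.e.\ constant.
\end{itemize}
The set $I_R(f)$ shrinks as $R$ grows. If $f$ obeys all rules of $R$, then
\begin{equation}\label{eq:indep}
I_R(f)^{k+1}\cap B(R)=\varnothing.
\end{equation}

\begin{lemma}\label{lem:finite}
From $R$ one can compute a finite set of rules $R'\supseteq R$ and a finite class $\cG(R)$ such that:
\begin{enumerate}
\item $\cG(R)$ has VC dimension at most $k$;
\item each member of $\cG(R)$ is a function of $\pi_R(x)$ and strictly obeys $R$;
\item each $f$ that obeys $R'$ agrees a.e.\ outside $I_R(f)$ with some member of $\cG(R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rep} to $W(R)$. It gives an extension $v_u$ of each $u\in W(R)$ and a rule for each $k+1$ of these strings. Add these rules to $R$ to form $R'$. Call $\lambda\colon W(R)\to\{0,1\}$ \emph{allowed} if on each $k+1$ strings it differs from the pattern of their rule. Let $\cG(R)$ consist of the functions $\lambda\circ\pi_R$, with $\lambda$ allowed, that strictly obey $R$.

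Item 2 holds by definition. A shattered set of $k+1$ points would have distinct images under $\pi_R$, and one labeling of these images is excluded. This gives item 1.

For item 3, let $\lambda(u)$ be a value that $f$ takes on a subset of $[v_u]$ of positive measure. Since $f$ obeys $R'$, this $\lambda$ is allowed. Suppose that $f=b$ a.e.\ on $[u]$, where $u\in W(R)$. For $x\in[u]$ the string $\pi_R(x)$ extends $u$, so $[v_{\pi_R(x)}]\subseteq[u]$ and $\lambda(\pi_R(x))=b$. Hence $\lambda\circ\pi_R$ agrees with $f$ a.e.\ outside $I_R(f)$. For the same reason it strictly obeys $R$. Taking $f\in\cH$ also shows that $\cG(R)$ is nonempty.
\end{proof}

\subsection{The superclass and its learner}

Given the order $\alpha$, let $r(j)$ be the least $\rho$ with $\alpha(\rho)\ge j$. Compute finite sets of rules $R_1,R_2,\dots$ that together contain every rule and satisfy
\begin{equation}\label{eq:levels}
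R_{j+1}\supseteq R_j',\qquad
\mu^{k+1}\big(X^{k+1}\setminus B(R_j)\big)<\left(\frac{4^{-j}}{r(j)}\right)^{k+1}.
\end{equation}
This is possible because the inequality is semidecidable and holds once enough rules are included. Write $B_j$, $I_j$ and $\cG_j$ for $B(R_j)$, $I_{R_j}$ and $\cG(R_j)$, and put
\[
\cU_j=\bigcup_{i\le j}\cG_i,\qquad
\cU=\bigcup_{i}\cG_i,\qquad
\widehat\cH=\cH\cup\cU,\qquad
\cF_j=\cH\cup\bigcup_{i>j}\cG_i.
\]
Then $\widehat\cH=\cU_j\cup\cF_j$, and every member of $\cF_j$ obeys $R_j'$. So \eqref{eq:indep} and item 3 of Lemma~\ref{lem:finite} apply at level $j$ to all of $\cF_j$. In this way level $j$ approximates both $\cH$ and all the hypotheses added at later levels.

The learner takes from its sample three disjoint parts of size $n=\lfloor m/3\rfloor$. If $n\le k$, it outputs a fixed member of $\cG_1$. Otherwise it proceeds as follows.
\begin{enumerate}
\item It finds the least $J$ such that every $k+1$ points of the first part, listed in the order of their indices, form a tuple in $B_J$.
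\item On the second part it computes empirical risk minimizers $g_1\in\cG_J$ and $g_2\in\cU_J$.
\item It outputs whichever of $g_1,g_2$ has the smaller error on the third part.
\end{enumerate}
Step 1 halts a.e., and the other steps are finite searches. The learner is therefore computable and proper for $\widehat\cH$.

\begin{lemma}\label{lem:stop}
Fix an admissible $D$ and $f\in\widehat\cH$. If $n\varepsilon\ge\max\{2k,8\ln(1/\delta)\}$, then
\[
\Pr\big[f\in\cF_J\text{ and }D_X(I_J(f))>\varepsilon\big]\le\delta.
\]
\end{lemma}
\begin{proof}
Call $j$ bad if $f\in\cF_j$ and $D_X(I_j(f))>\varepsilon$. By \eqref{eq:indep}, a bad $j$ satisfies $D_X^{k+1}(X^{k+1}\setminus B_j)>\varepsilon^{k+1}$. The left side tends to $0$ by absolute continuity, so finitely many $j$ are bad. If there are any, let $j^*$ be the largest.

Suppose that $J$ is bad. By \eqref{eq:indep} and step 1, at most $k$ points of the first part lie in $I_J(f)$. The same then holds for its subset $I_{j^*}(f)$. The latter set does not depend on the sample, and its probability exceeds $\varepsilon$. By Chernoff's bound, this happens with probability at most $\exp(-n\varepsilon/8)\le\delta$.
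\end{proof}

To prove \eqref{eq:small}, fix $f\in\cH$ whose error is within $\varepsilon$ of the infimum. By Lemmas~\ref{lem:finite} and~\ref{lem:stop}, with probability at least $1-\delta$ the class $\cG_J$ contains a hypothesis of error at most $L_D(f)+\varepsilon$. In that case
\[
L_D(g_1)\le L_D(f)+\varepsilon+2\Delta(\cG_J),
\]
where $\Delta$ refers to the second part. That part is independent of $J$, so (F2) applies with VC dimension $k$. By Hoeffding's inequality, step 3 adds at most $C\sqrt{\ln(1/\delta)/n}$ to the error, except with probability $\delta$. Rescaling $\varepsilon$ and $\delta$ gives \eqref{eq:small}.

For $f\in\widehat\cH$, either $f\in\cU_J$ or $f\in\cF_J$. The same argument shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:g2}
L_D(g_2)\le L_D(f)+\varepsilon+2\Delta(\cU).
\end{equation}
So \eqref{eq:big} follows from (F2) and the next lemma, which completes the proof of Theorem~\ref{thm:main}. The lemma is needed because $\cU$ may have infinite VC dimension.

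\begin{lemma}\label{lem:uc}
If $D$ is $\rho$-smooth, then $\E\Delta(\cU)\le C\sqrt{(k+1+\alpha(\rho))/n}$.
\end{lemma}
\begin{proof}
We may assume that $n\ge3(k+1)$. Let $\xi_j$ be the fraction of the $\binom n{k+1}$ subtuples of the sample that lie outside $B_j$. If $f\in\cF_j$ and $I_j(f)$ contains $t>k$ sample points, then \eqref{eq:indep} gives
\[
\xi_j\ge\binom t{k+1}\Big/\binom n{k+1}\ge\left(\frac{t-k}n\right)^{k+1}.
\]
Put $\eta_j=\xi_j^{1/(k+1)}$. The class $\cU$ is countable. So almost surely, for all $j$, each member of $\cU$ agrees with a member of $\cU_j$ on all but a fraction $k/n+\eta_j$ of the sample.

Let $a=\alpha(\rho)+1$. For $j\ge a$ we have $r(j)>\rho$. Jensen's inequality and \eqref{eq:levels} then give $\E\eta_j\le\rho4^{-j}/r(j)\le4^{-j}$. Hence $Z=\sum_{j\ge a}2^j\eta_j$ has mean at most $1$.

Given $\tau\in[(k+1)/n,1]$, take $j=a+\lceil\log_2((1+Z)/\tau)\rceil$. Then $\eta_j\le\tau$ and $j\le(a+2+Z)/\tau$. The union of $\tau$-nets of $\cG_1,\dots,\cG_j$ is a $3\tau$-net of $\cU$. By (F1) it can be chosen of size at most $(a+2+Z)(C/\tau)^{k+2}$. Now (F2) yields
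\[
\E\Delta(\cU)\le C\,\frac{k+1}n+C\,\E\sqrt{\frac{k+2+\ln(a+2+Z)}n}\le C\sqrt{\frac{k+a}n}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

A learner for a superclass also learns $\cH$. Section~\ref{sec:main} turns a learner into a witness and preserves regularity. It remains to construct the superclass from a $k$-witness.

\paragraph{Case (i).}
If $x$ is an atom, then $(x,\dots,x)$ lies in the box of a rule. The strings of this rule are prefixes of $x$, so they form a chain. Whenever the strings of a rule form a chain, every $h\in\cH$ is a.e.\ constant on the cylinder of the longest one.

Enumerate all cylinders obtained in this way. Subtract the earlier ones from each, split the remainder into cylinders, and enumerate the positive ones. We get a computable list of disjoint positive cylinders $C_0,C_1,\dots$ that covers every atom. Every $h\in\cH$ is a.e.\ constant on each $C_i$. So $\cH$ induces a class on the set of indices, and Lemma~\ref{lem:rep} gives a computable $k$-witness for it.

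If the list is finite, then $\cH$ is a finite class of VC dimension at most $k$, and we minimize the empirical error over it. Otherwise, apply Theorem~\ref{thm:old} to the induced class and pull the superclass back to $X$. The index of a.e.\ point can be computed, so the pulled-back learner is computable. In both cases (F2) gives \eqref{eq:small}.

\paragraph{Case (ii).}
We add one requirement to \eqref{eq:levels}. Put $\ell_0=0$. Given $\ell_{j-1}$, make $B_j$ contain every tuple whose points have pairwise distinct prefixes of length $\ell_{j-1}$. Then choose $\ell_j>\ell_{j-1}$ to be at least the length of every string in $R_j$. The tuples in question form a clopen set, which the boxes of the rules cover because the witness is regular. By compactness, a search finds finitely many rules that suffice. The resulting learner is regular.

We claim that $\cU$ now has VC dimension $O(k+1)$. Fix $t$ distinct points, and let $P_j$ be their partition according to prefixes of length $\ell_j$. Each partition refines the previous one. So $P_j\ne P_{j-1}$ for at most $t-1$ levels $j$, and each of these levels contributes at most $\Phi_k(t)$ labelings.

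Group the remaining levels by the partition $P=P_j=P_{j-1}$. There are at most $t$ groups. For each group, choose one point from each part of $P$. A hypothesis from a level $j$ in this group is constant on the parts, since it depends only on $\ell_j$ bits. It strictly obeys $R_j$, so it differs from $w$ on every $k+1$ of the chosen points. By (F1), the whole group contributes at most $\Phi_k(t)$ labelings.

Thus $\cU$ induces at most $2t\Phi_k(t)$ labelings. This is less than $2^t$ when $t\ge C(k+1)$, which proves the claim. Now \eqref{eq:g2} and (F2) give \eqref{eq:small} for $\widehat\cH$ under every admissible distribution. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The construction uses tuples of distinct points that share a tail. These tuples form a null set, so a witness may postpone its answer near them. Yet each coordinate of a random such tuple is uniform on a cylinder, so an accurate hypothesis must be mostly right on some of them.

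\paragraph{The class.}
Let $e\in\N$ run through a computable list of all pairs $(M,s)$, where $M$ is a machine and $s\ge1$. Put $K=2^s$. \emph{Block $e$} consists of the points $1^e0\,i\,z$ with $i\in\{0,1\}^s$ and $z\in X$. We call $i$ the \emph{column} and $z$ the \emph{tail}.

Let $\sigma$ be a labeling of the $K$ columns, and let $u$ be a string. The hypothesis $h_{\sigma,u}$ equals $\sigma(i)$ on $[1^e0\,i\,u]$ for each $i$, and it is $0$ elsewhere. The distribution $D_{\sigma,u}$ is uniform on the union of these $K$ cylinders, with labels given by $h_{\sigma,u}$.

Each block runs a process with one stage for each of the $2^K$ labelings. Initially $u$ is empty. At stage $\sigma$, the process searches in parallel for two kinds of finite evidence.
\begin{description}
\item[Failure.] Finitely many halting computations showing that $M$, trained on $K$ examples from $D_{\sigma,u}$, errs on a fresh example with probability greater than $1/4$.
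\item[Fit.] Prefixes and labels for $K$ examples, and an extension $u'$ of $u$, with the following property. For every column $i$, the machine $M$ halts on these examples and the test prefix $1^e0\,i\,u'$ without reading further, and its answers differ from $\sigma$ in at most $K/4$ columns.
\end{description}
If it finds a failure first, the process puts $h_{\sigma,u}$ into $\cH$ and stops. If it finds a fit first, at step $t$ of the whole process, it replaces $u$ by an extension of $u'$ of length greater than $t$. It then moves to the next stage, or stops if none is left.

We also put the zero function into $\cH$. Each block contributes at most one hypothesis. So $\cH$ is a computably enumerable class of clopen hypotheses with disjoint supports.

\paragraph{A $2$-witness.}
Given three points, read their block numbers. If these are not all equal, output $(1,1,1)$. Otherwise, find $t$ such that the three tails have pairwise distinct prefixes of length $t$. All of this halts a.e.

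Run the process of the block for $t$ steps. Let $h$ be the hypothesis $h_{\sigma,u}$ of the last stage begun so far. Every later stage has $|u|>t$, so its hypothesis equals $1$ on at most one of the three points. Hence every member of $\cH$ either agrees with $h$ on the three points or takes the value $1$ at most once there. Output whichever of $(1,1,1)$ and $(1,1,0)$ comes first among those that differ from the values of $h$.

\paragraph{The lower bound.}
Let $M$ compute a learner $A$ that is proper for $\cG\supseteq\cH$. Consider the block of $(M,s)$.

We first check that every stage ends. If the expected error of $A$ on $K$ examples from $D_{\sigma,u}$ exceeds $1/4$, evidence of failure exists. Otherwise, draw $S\sim D_{\sigma,u}^K$ and an independent uniform tail $z\in[u]$. Evaluate $A(S)$ at the $K$ points $1^e0\,i\,z$. Each of these computations halts almost surely. The expected fraction of wrong answers equals the expected error of $A$, so it is at most $1/4$. Hence for some $S$ and $z$, all the computations halt and at most $K/4$ answers are wrong. This is a fit.

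The process therefore stops, and its final string $u$ is computable from $s$. Put $\rho_s=2^{e+1+s+|u|}$. We show that the $\rho_s$-smooth sample complexity of $A$ for $\cG$ at $(1/10,1/10)$ is at least $K/80$. Recall that this guarantee implies expected error at most $1/5$ when the labels come from $\cG$.

Suppose that the process stops with a failure. Then $h_{\sigma,u}\in\cG$ and $D_{\sigma,u}$ is $\rho_s$-smooth. So the sample complexity exceeds $K$.

Suppose instead that every stage ends with a fit. The sample prefixes in a fit describe a set of positive measure, and $A$ is proper. The final $u$ extends the string $u'$ of every fit. So for every $\sigma$, some member of $\cG$ is a.e.\ constant on each final cylinder $[1^e0\,i\,u]$, with values that differ from $\sigma$ in at most $K/4$ columns.

By Hoeffding's inequality, a Hamming ball of radius $K/4$ has at most $2^K\exp(-K/8)$ elements. Thus $\cG$ realizes at least $\exp(K/8)$ labelings of the final cylinders. Let $d$ be the VC dimension of this set of labelings. By (F1), $(d/K)\ln(\mathrm{e}K/d)\ge1/8$, which forces $d\ge K/40$.

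Take the uniform distribution on $d$ shattered cylinders, and label the cylinders at random. Each resulting distribution is $\rho_s$-smooth and is labeled by a member of $\cG$. After $\lfloor d/2\rfloor$ examples, at least half of the cylinders are unseen. So for some labeling the expected error is at least $1/4$, and the sample complexity exceeds $d/2\ge K/80$.

Finally, let $\beta(\rho)$ be the maximum of $\lfloor2^s/80\rfloor$ over all $s$ with $\rho_s\le\rho$, or $0$ if there is no such $s$. It is nondecreasing and unbounded. It is computable because $\rho_s$ is computable and $\rho_s\ge2^s$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

\paragraph{Upper bound.}
Split the sample and compute $J$ as in Section~\ref{sec:main}. Put $R=R_J$ and $T=(k+1)n$. Apply Lemma~\ref{lem:rep} to $T$ copies of each string of $W(R)$. This gives strings $v_{u,t}$ for $u\in W(R)$ and $1\le t\le T$. Among any $k+1$ of their cylinders, each $h\in\cH$ is a.e.\ constant on at least one. So $h$ is a.e.\ constant on all but at most $k$ of them.

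For each $t$, run the algorithm from the definition of cylinder dimension on every $d+1$ of the strings $v_{u,t}$, $u\in W(R)$. Let $\cG^t$ consist of the functions $\lambda\circ\pi_R$ for which $\lambda$ avoids all the resulting labelings. If there are none, let $\cG^t=\{0\}$. This class has VC dimension at most $d$.

Fix $h\in\cH$ with error within $\varepsilon$ of the infimum. For all but at most $k$ values of $t$, the hypothesis $h$ is a.e.\ constant on every $[v_{u,t}]$. For such $t$, these constants define a member of $\cG^t$. As in Lemma~\ref{lem:finite}, it agrees with $h$ a.e.\ outside $I_J(h)$. Let $g^t\in\cG^t$ minimize the error on the second part. Then
\[
\frac1T\sum_tL_D(g^t)\le L_D(h)+D_X(I_J(h))+\frac kT+\frac2T\sum_t\Delta(\cG^t).
\]
By Lemma~\ref{lem:stop} and (F2), the right side is at most $L_D(h)+C\varepsilon$ with probability at least $1-2\delta$, once $n$ is as large as in the statement.

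For $1\le i\le T$, let $f_i(x)=1$ if and only if $\sum_tg^t(x)\ge i$. Since $\sum_if_i=\sum_tg^t$, the $f_i$ have the same average error as the $g^t$. They form a chain, so their VC dimension is at most $1$. Output the one with the least error on the third part. By (F2) this costs another $C\varepsilon$, except with probability $\delta$. Rescaling $\varepsilon$ and $\delta$ gives the bound.

\paragraph{Lower bound.}
Suppose that a computable learner $A$ meets the $(\varepsilon,\delta)$ guarantee for $\cH$ with $m<c(d+\ln(1/\delta))/\varepsilon^2$ examples, where $c$ is small enough. Fix rationals $\varepsilon'\in[\varepsilon,2\varepsilon]$ and $\delta'\in[\delta,2\delta]$. We compute an excluded labeling for any $d$ positive strings, contradicting the minimality of $d$.

If two of the cylinders are nested, give them different labels. Otherwise the cylinders $C_1,\dots,C_d$ are disjoint. For a distribution $p$ on $\{1,\dots,d\}\times\{0,1\}$, let $D_p$ draw $(i,y)$ from $p$, draw $x$ from $\mu$ conditioned on $C_i$, and return $(x,y)$. Let $b_p$ be a best labeling for $p$, and let $L_p^*$ be its error. We claim that some $p$ satisfies
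\begin{equation}\label{eq:fail}
\Pr_{S\sim D_p^m}\big[L_{D_p}(A(S))>L_p^*+\varepsilon'\big]>\delta'.
\end{equation}
Indeed, $A$ yields a randomized learner on $d$ points. Replace each sampled index by a random point of its cylinder, run $A$, and take the $\mu$-majority value of the output on each $C_i$. This rounding at most doubles the excess over $L_p^*$. So (F3), applied at $(2\varepsilon',\delta')$, proves the claim.

The law of $S$ is continuous in $p$ in total variation, and the errors are continuous in $p$ uniformly over hypotheses. Hence \eqref{eq:fail} also holds for some rational $p$. For rational $p$ it is semidecidable, since halting computations approximate both the error and the outer probability from below.

Search for such a $p$ and output $b_p$. If some $h\in\cH$ followed $b_p$ a.e.\ on the cylinders, it would have error $L_p^*$. Then \eqref{eq:fail} would contradict the guarantee of $A$. \qed

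\section{Proof of Proposition~\ref{prop:dim}}\label{sec:dim}

\paragraph{A finite obstruction.}
Take points $z_1,\dots,z_k,z_1',\dots,z_k'$, forming a set $Z$, and one more point $x$. Write labelings of $Z$ as pairs of vectors in $\{0,1\}^k$. Put
\[
Q=\{(u,u):u\ne\mathbf1\},\qquad
E_0=Q\cup\{(\mathbf0,\mathbf1)\},\qquad
E_1=Q\cup\{(\mathbf1,\mathbf0)\}.
\]
Let $E$ consist of the members of $E_0$ extended by $0$ at $x$, and the members of $E_1$ extended by $1$ at $x$.

The class $E$ has VC dimension $k$. It shatters $\{z_1',\dots,z_k'\}$. Since $|E|=2^{k+1}$, a shattered set of size $k+1$ would distinguish all members of $E$, so it would contain $x$. Its other $k$ points would distinguish the $2^k-1>2^{k-1}$ members of $Q$. They would therefore include exactly one point of each pair $\{z_i,z_i'\}$. On these $k$ points $Q$ misses the all-ones labeling. Both $(\mathbf0,\mathbf1)$ and $(\mathbf1,\mathbf0)$ would have to supply it, which is impossible.

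On the other hand, adding any $g$ that equals $1$ on all of $Z$ raises the dimension. If $g(x)=0$, then $\{z_1,\dots,z_k,x\}$ becomes shattered. If $g(x)=1$, then $\{z_1',\dots,z_k',x\}$ does.

\paragraph{The class.}
Partition $\N$ computably into blocks, one for each pair of a machine $M$ and a sample size $m$. Each block consists of a copy of $Z$ and points $x_1,x_2,\dots$. Every hypothesis vanishes outside one block. In each block, put the members of $E_0$, extended by zeros, into $\cH$. These include the zero function.

Run $M$ on all samples of size $m$ over $Z$ and all test points in $Z$. Suppose that these computations finish after exactly $s$ steps in total.
\begin{itemize}
\item If some output equals $1$ on all of $Z$, add the members of $E_1$, extended by $1$ at $x_s$ and by zeros elsewhere.
\item Otherwise, add the hypothesis with support $Z\cup\{x_s\}$.
\end{itemize}
The class is decidable, because every hypothesis added after the simulation has $x_s$ in its support.

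A $k$-witness works as follows. If its $k+1$ points meet two blocks, it outputs all ones. If they lie in one copy of $Z$, it outputs a labeling missed by $E_0\cup E_1\cup\{(\mathbf1,\mathbf1)\}$. This set has only $2^k+2<2^{k+1}$ members.

In the remaining case some $x_s$ is among the points, and the witness simulates $s$ steps. If the computations do not finish at exactly that time, every hypothesis vanishes at $x_s$, and it outputs all ones. If they do, it knows all hypotheses of the block. These form either a copy of $E$ or a class of size $2^k+1$, so it can find a missing labeling. Since $E_0$ shatters $k$ points, the effective VC dimension is exactly $k$.

\paragraph{Superclasses.}
Let $M$ compute a proper learner that learns $\cG\supseteq\cH$. Let $m$ suffice for $\varepsilon=1/(4k)$ and $\delta=1/2$, and consider the block of $(M,m)$.

Suppose that no output equals $1$ on all of $Z$. Then $\cH$ contains a hypothesis that does. Under the uniform distribution on $Z$ with all labels $1$, that hypothesis has error $0$, while every output has error at least $1/(2k)$. This contradicts the choice of $m$.

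So some output equals $1$ on $Z$, and it belongs to $\cG$. In this case $\cG$ also contains a copy of $E$. Its VC dimension is therefore at least $k+1$. \qed

\begin{thebibliography}{99}

\bibitem[Ackerman et al.(2021)]{AADFT}
N.~Ackerman, J.~Asilis, J.~Di, C.~Freer and J.-B.~Tristan. On computable learning of continuous features. arXiv:2111.14630, 2021.

\bibitem[Adams and Nobel(2012)]{AN12}
T.~M.~Adams and A.~B.~Nobel. Uniform approximation of Vapnik--Chervonenkis classes. \emph{Bernoulli} 18(4), 2012.

\bibitem[Agarwal et al.(2020)]{A20}
S.~Agarwal, N.~Ananthakrishnan, S.~Ben-David, T.~Lechner and R.~Urner. On learnability with computable learners. In \emph{ALT}, 2020.

\bibitem[Agarwal et al.(2021)]{A21}
S.~Agarwal, N.~Ananthakrishnan, S.~Ben-David, T.~Lechner and R.~Urner. Open problem: Are all VC-classes CPAC learnable? In \emph{COLT}, 2021.

\bibitem[Anthony and Bartlett(1999)]{AB99}
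M.~Anthony and P.~L.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Delle Rose et al.(2023)]{DKRS}
V.~Delle Rose, A.~Kozachinskiy, C.~Rojas and T.~Steifer. Find a witness or shatter: the landscape of computable PAC learning. In \emph{COLT}, 2023. arXiv:2302.04731.

\bibitem[Delle Rose et al.(2024)]{DKS24}
V.~Delle Rose, A.~Kozachinskiy and T.~Steifer. Effective Littlestone dimension. arXiv:2411.15109, 2024.

\bibitem[Devroye and Lugosi(2001)]{DL01}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Gourdeau et al.(2025)]{GLU25}
P.~Gourdeau, T.~Lechner and R.~Urner. On the computability of multiclass PAC learning. arXiv:2502.06089, 2025.

\bibitem[Haghtalab et al.(2020)]{HRS20}
N.~Haghtalab, T.~Roughgarden and A.~Shetty. Smoothed analysis of online and differentially private learning. In \emph{NeurIPS}, 2020.

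\bibitem[Haussler(1995)]{H95}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A} 69(2), 1995.

\bibitem[Hoyrup and Rojas(2009)]{HR09}
M.~Hoyrup and C.~Rojas. Computability of probability measures and Martin-L\"of randomness over metric spaces. \emph{Information and Computation} 207(7), 2009.

\bibitem[Kattermann and Krapp(2025)]{KK25}
D.~Kattermann and L.~S.~Krapp. Recursively enumerably representable classes and computable versions of the fundamental theorem of statistical learning. arXiv:2511.02644, 2025.

\bibitem[Sterkenburg(2022)]{S22}
T.~F.~Sterkenburg. On characterizations of learnability with computable learners. In \emph{COLT}, 2022. arXiv:2202.05041.

\end{thebibliography}

\end{document}
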